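# Nearly Tight Oracle Complexity of Stationary Equilibria in Average-Reward Distributionally Robust Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for distributionally robust Markov games (DR-MGs) with general convex uncertainty sets access these sets by computing worst-case expectations. We bound the number of such queries needed to find a stationary $\epsilon$-Nash equilibrium under the average-reward criterion. We consider uniformly mixing games with $S$ states and $(s,a)$-rectangular sets of $\ell_1$-diameter at most $\rho\le1$. Let $R=\rho/\epsilon$ for general-sum games and $R=\rho^2/\epsilon$ for two-player zero-sum games. For $S\ge7$ and $R$ above an absolute constant, every randomized algorithm needs $(cR/\ln^{11}R)^{S/2-3}$ queries in the worst case. This holds with two agents, two actions each and unlimited computation, and also for stationary coarse correlated equilibria. Conversely, constraint generation uses $\max\{1,CR\}^{S/2-1}$ queries, up to a factor polynomial in the size of the game. For fixed $S\ge4$ and fixed numbers of agents and actions, we narrow the gap to a factor $O(\sqrt R)$. In particular, the query complexity of zero-sum games changes from polynomial to exponential in $S$ at accuracy $\epsilon\asymp\rho^2$.

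## 1 Introduction

In a distributionally robust Markov game (DR-MG), each agent evaluates a joint policy under the transition kernel that is worst for that agent within an uncertainty set (Kardeş et al., 2011; Zhang et al., 2020). The uncertainty set enters the Bellman equations only through its support function. Robust dynamic programming therefore treats this function as a subroutine, and one algorithm serves all compact convex sets (Iyengar, 2005).

Roch and Wang (2025) developed this approach for the average reward. They proved that irreducible DR-MGs have a stationary Nash equilibrium (NE) and gave three ways to look for one. Robust Nash-Iteration is analyzed under a restriction on the stage games. Robust TD Descent has polynomial cost per iteration, but is only guaranteed to approach a stationary point of its objective, and stronger guarantees are left open. The third way reduces the problem to a discounted DR-MG. We ask how good a global guarantee for any method of this kind can be.

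Existing hardness results do not answer this question. Stationary equilibria of ordinary Markov games are PPAD-hard (Daskalakis et al., 2023; Jin et al., 2023), and so are equilibria of zero-sum robust games (McMahan et al., 2024). These are conditional barriers for explicitly described games. They disappear when an equilibrium solver is available, and the games can be identified with polynomially many queries. Black-box lower bounds for Brouwer fixed points are unconditional, but they concern arbitrary Lipschitz maps. In a DR-MG, the unknown functions are concave, monotone and positively homogeneous.

We show that the uncertainty set creates an information barrier of its own, and we nearly determine its size. All results concern uniformly mixing games with general compact convex $(s,a)$-rectangular sets of diameter at most $\rho$ (Assumption 2.1). We write $R=\rho/\epsilon$ for general-sum games and $R=\rho^2/\epsilon$ for zero-sum games.

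**An Unconditional Lower Bound.** For $S\ge7$ and $R$ above an absolute constant, finding a stationary $\epsilon$-NE takes $(cR/\ln^{11}R)^{S/2-3}$ queries, even with two agents and two actions each. The bound is exponential in $S$ at constant accuracy. For fixed $S\ge4$, we also prove a bound of order $R^{(S-3)/2}$.

**A Nearly Matching Algorithm.** Constraint generation needs at most $\max\{1,CR\}^{S/2-1}$ queries, up to a polynomial factor. The exponent $S/2-1$ is the classical one for approximating a convex subset of the simplex by a polytope (Dudley, 1974). So finding one equilibrium has almost the same exponent as learning the entire uncertainty set.

**The Value of the Zero-Sum Structure.** Roch and Wang observe that agent-specific worst cases make a zero-sum DR-MG behave like a general-sum game. Our bounds measure how much of the zero-sum structure survives. It moves the onset of exponential query complexity from $\epsilon\asymp\rho$ to $\epsilon\asymp\rho^2$, and no further.

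## 2 Preliminaries and Problem Formulation

**Distributionally Robust Markov Games.** There are $N$ agents, a set $\mathcal S$ of $S\ge2$ states, and a set $\mathcal A=\times_i\mathcal A_i$ of $A$ joint actions. Rewards satisfy $r_i(s,a)\in[-1,1]$. The game is *zero-sum* if $N=2$ and $r_2=-r_1$. The uncertainty set is $\mathcal P=\times_{s,a}\mathcal P^a_s$, where each $\mathcal P_s^a\subseteq\Delta(\mathcal S)$ is nonempty, compact and convex. We write $\sigma^a_s(V)=\min_{p\in\mathcal P^a_s}p\cdot V$.

**Assumption 2.1.** There are a full-support distribution $\nu\in\Delta(\mathcal S)$ and a number $\rho\in(0,1]$ such that $p\ge\nu/2$ and $\|p-p'\|_1\le\rho$ for all $(s,a)$ and all $p,p'\in\mathcal P^a_s$.

Every induced chain is then irreducible, and is within total variation distance $2^{-t}$ of stationarity after $t$ steps. Our lower bounds therefore also apply to the larger irreducible class of Roch and Wang.

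**Equilibria.** For a stationary joint policy $\pi:\mathcal S\to\Delta(\mathcal A)$, let $g^\pi_{P,i}$ be the long-run average reward of agent $i$ under the kernel $P$. Set $g^\pi_{\mathcal P,i}=\min_{P\in\mathcal P}g^\pi_{P,i}$ and
$$\mathrm{Gap}(\pi)=\max_i\ \sup_{\mu_i}\ \big(g^{(\pi_{-i},\mu_i)}_{\mathcal P,i}-g^\pi_{\mathcal P,i}\big).$$
Here $\mu_i$ ranges over the stationary policies of agent $i$, and $\pi_{-i}$ is the marginal of $\pi$ on the other agents. If $\mathrm{Gap}(\pi)\le\epsilon$, then $\pi$ is a stationary $\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE). If $\pi$ is also a product policy, it is a stationary $\epsilon$-NE.

**Oracle Model.** An algorithm knows the rewards, $\nu$ and $\rho$. A *query* $(s,a,V)$, with $V\in\mathbb R^{\mathcal S}$, returns $\sigma^a_s(V)$ exactly, together with a minimizer $p\in\mathcal P^a_s$. Computation is free. The algorithm may be randomized. It must succeed with probability at least $2/3$, whichever minimizers the oracle returns.

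Two special cases are easy. Without uncertainty, $SA$ queries reveal the game. With one agent, robust value iteration contracts by a factor $1/2$ in span, so $O(SA\log(2+1/\epsilon))$ queries suffice.

We treat the general-sum and zero-sum classes together by setting
$$\theta=\begin{cases}\rho&\text{for general-sum games,}\\ \rho^2&\text{for zero-sum games,}\end{cases}\qquad R=\theta/\epsilon .$$
The symbols $c,C,C_0,C_1,R_0$ denote positive absolute constants, which we do not optimize. The values of $c$ and $C$ may change between statements.

## 3 Hardness of Irreducible DR-MGs

Our main result holds uniformly in the number of states, the diameter and the accuracy.

**Theorem 3.1.** *Let $S\ge7$, $\rho\in(0,1]$ and $R\ge R_0$. Consider either the general-sum or the zero-sum DR-MGs that satisfy Assumption 2.1 and have $S$ states, two agents and two actions per agent. Any algorithm that finds a stationary $\epsilon$-CCE of every such game makes, in the worst case, at least*
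$$\Big(\frac{cR}{\ln^{11}R}\Big)^{S/2-3}$$
*queries. In particular, the same bound holds for stationary $\epsilon$-NE.*

When the number of states is fixed, the exponent can be improved.

**Theorem 3.2.** *For each fixed $S\ge4$, the same problem requires $\Omega\big(R^{(S-3)/2}\big)$ queries as $R\to\infty$. The implied constant depends only on $S$.*

Thus four states already rule out a query bound that is polylogarithmic in $1/\epsilon$. Both theorems are proved in Appendix E from the lemmas below.

### 3.1 From Vector Fields to DR-MGs

Let $J$ be a finite set with weights $w_j>0$ satisfying $\sum_jw_j\le1$. For $u,x\in\mathbb R^J$, define
$$\|u\|_w^2=\sum_kw_ku_k^2,\qquad \langle u,x\rangle_j=u_jx_j+\sum_kw_ku_kx_k,\qquad \|u\|_j^2=\langle u,u\rangle_j .$$

**Definition 3.3.** A *$\Lambda$-field* is a map $F:\mathbb R^J\to[-1,1]^J$ such that, for every $j$:

- (F1) $F_j$ is $\Lambda$-Lipschitz with respect to $\|\cdot\|_j$;
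- (F2) $F_j(x)\ge0$ if $x_j\le1/4$, and $F_j(x)\le0$ if $x_j\ge3/4$.

The *residual* of $x$ is $\sum_jw_j|F_j(x)|$. A *probe* at $x$ reveals $F$ on the ball $\{u:\|u-x\|_w\le1/\Lambda\}$. An algorithm solves the *$(\Lambda,\zeta)$-search problem* if, for every $\Lambda$-field, with probability at least $2/3$ the ball of its last probe contains a point of residual less than $\zeta$.

**Lemma 3.4.** *Let $|J|=S-2$, $\Lambda\ge1$, $\zeta\in(0,1]$ and $R\ge10^6\Lambda^2/\zeta^2$. Suppose $T$ queries suffice to find a stationary $\epsilon$-CCE in either class of $S$-state, two-agent, two-action games satisfying Assumption 2.1. Then $T+1$ probes suffice for the $(\Lambda,\zeta)$-search problem.*

The reduction, given in Appendix C, uses one state per coordinate. The point $x$ is the rescaled bias vector of agent 1. Each uncertainty set at a state $j$ is built from a paraboloid with small perturbations that encode $F_j$. Curvature ensures that a query sees only the perturbations near one point. Perturbations of height $\delta^2$ can be resolved at distance $\delta$, which is the source of the factor $1/2$ in the exponent.

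### 3.2 Hard Vector Fields

The average reward weights each state by its stationary probability. An $\epsilon$-equilibrium may therefore be badly wrong at a small fraction of the states. This is why Definition 3.3 averages the residual over coordinates, while still requiring regularity of each coordinate. The next lemma gives fields that meet both requirements and are almost as hard as exhaustive search of a grid.

**Lemma 3.5.** *Let $K\ge3$, $\ell\ge1$, $n\ge2$ and $q\ge30K$ be integers. Suppose $\{0,\dots,n-1\}^\ell$ contains $Kq+1$ words, including $0$, with pairwise Hamming distance at least $\ell/K$. If $|J|\ge K\ell+2$, then for suitable weights the $(\Lambda,\zeta)$-search problem with*
$$\Lambda=C_0K^{5/2}n,\qquad \zeta=\frac1{400K^2}$$
*requires at least $q^{K-2}/24$ probes.*

The proof is in Appendix D. Two coordinates form a clock. During each revolution, a hidden path rewrites the remaining coordinates one block at a time. The residual is small only near the end of the path. An algorithm that makes few probes cannot distinguish this path from a shorter path together with a cycle.

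## 4 Algorithmic Solution

We use the existence theorem of Roch and Wang (2025): a DR-MG with compact convex $(s,a)$-rectangular uncertainty, all of whose induced chains are irreducible, has a stationary NE. The algorithm below solves a sequence of games with known uncertainty sets. It queries the true sets only to test the current solution.

**Algorithm 1 (Constraint Generation).**

1. Query each $(s,a)$ once to obtain some $p^0_{s,a}\in\mathcal P^a_s$. Set $\widehat{\mathcal P}^a_s=\{p^0_{s,a}\}$.
2. Compute a stationary NE $\pi$ of the DR-MG with uncertainty sets $\mathrm{conv}\,\widehat{\mathcal P}^a_s$, whose support functions we denote by $\hat\sigma^a_s$. For each agent $i$, solve
$$h_i(s)=\mathbb E_{a\sim\pi(s)}\big[r_i(s,a)+\hat\sigma^a_s(h_i)-\tfrac12\nu\cdot h_i\big].\tag{1}$$
3. For every $(i,s,a)$, query $(s,a,h_i)$. If $\sigma^a_s(h_i)<\hat\sigma^a_s(h_i)-\epsilon$, mark the returned minimizer.
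4. If nothing is marked, output $\pi$. Otherwise, add each marked point to its set $\widehat{\mathcal P}^a_s$ and return to step 2.

Each vector $p-\nu/2$ is nonnegative and has mass $1/2$. Hence the right side of (1) is a $1/2$-contraction in the sup norm, and its unique fixed point satisfies $\|h_i\|_\infty\le2$.

**Theorem 4.1.** *Under Assumption 2.1, for any choice of equilibria in step 2, Algorithm 1 outputs a stationary $\epsilon$-NE after at most*
$$C(NSA)^2\max\{1,CR\}^{S/2-1}$$
*queries.*

The proof is in Appendix F. In a zero-sum game, all bias vectors queried for an agent lie within $O(\rho)$ of one fixed vector. This accounts for the second factor of $\rho$ in $\theta$. Theorems 3.1 and 4.1 together give a threshold.

**Corollary 4.2.** *Consider zero-sum DR-MGs with two actions per agent and $S\ge7$ states that satisfy Assumption 2.1. A stationary $\epsilon$-NE can be found with $O(S^2)$ queries if $\epsilon\ge C\rho^2$. It requires at least $2^{S-6}$ queries if $\epsilon\le c\rho^2$. For two-agent general-sum games, the same holds with $\rho$ in place of $\rho^2$.*

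## 5 Connections with Existing Algorithms and Discounted DR-MGs

**Robust Nash-Iteration.** One iteration makes $NSA$ queries and solves stage games, which is free in our model. So no selection rule, damping or averaging can give a global Nash-gap guarantee in $\mathrm{poly}(S,1/\epsilon)$ iterations on all irreducible games.

**Robust TD Descent.** This method uses the Moreau envelope of a support function and its gradient. Evaluating them is a convex problem, which cutting-plane methods solve with a number of queries polynomial in $S$ and the bit precision (Grötschel et al., 1988). Theorem 3.1 therefore applies, up to that polynomial factor, to such finite-precision implementations, with any restarts or step sizes. This is consistent with convergence to a stationary point. It excludes a general polynomial bound for reaching an equilibrium.

**Discounted Games.** Write each kernel as $p=(\nu+p')/2$, where $p'\in\Delta(\mathcal S)$. The stationary distribution of $P^\pi$ is then $\frac12\nu\sum_{t\ge0}(P'^\pi/2)^t$. Thus $g^\pi_{P,i}$ is half the discounted value of $\pi$ under $P'$, with discount factor $1/2$ and initial distribution $\nu$. Queries to the two games are equivalent. Theorems 3.1 and 3.2 therefore also hold for discount factor $1/2$, with diameter $2\rho$ and accuracy $2\epsilon$.

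## 6 Conclusion

For uniformly mixing DR-MGs with general convex rectangular uncertainty, the query complexity of a stationary approximate equilibrium has exponent $S/2-O(1)$ in the accuracy. Constraint generation nearly attains the lower bound. Zero-sum rewards replace the diameter by its square but leave the exponent essentially unchanged.

**Limitations and Future Works.** Our hard uncertainty sets are built for the purpose. The lower bounds do not apply to a known family with few parameters, such as KL or total variation balls, and they concern stationary policies only. Theorem 4.1 bounds queries and not running time. For fixed $S$, the optimal exponent lies between $(S-3)/2$ and $(S-2)/2$, and we do not know its value. We also do not know whether a logarithmic loss is necessary in Theorem 3.1.

## A Related Works

**Hardness of Markov Games.** Stationary CCE are PPAD-hard in ordinary discounted games (Daskalakis et al., 2023; Jin et al., 2023), even with a single controller (Farina et al., 2026). The closest result for robust games is the PPAD-hardness theorem of McMahan et al. (2024). We borrow their idea of using interval uncertainty to simulate general-sum payoffs in a zero-sum game. We know of no earlier superpolynomial lower bound on queries to the uncertainty set.

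**Query Complexity of Fixed Points.** Hiding a path in a vector field goes back to Hirsch et al. (1989). Chen and Teng (2007) obtain the optimal randomized exponent on a grid by using non-repeating strings. Their bound is nontrivial only when the side of the grid is exponential in the dimension. Babichenko (2016) and Rubinstein (2016) give exponential bounds at constant accuracy, and the latter uses error-correcting codes to handle an averaged norm. Lemma 3.5 combines non-repeating strings with codes, so that a nearly optimal exponent holds at every sufficiently fine resolution. Its comparison of two instances is in the style of Aaronson's (2006) relational adversary. Related black-box bounds for min-max optimization are due to Daskalakis et al. (2021) and Bernasconi et al. (2026).

**Approximation of Convex Sets.** Perturbing a curved boundary, and packing pairs of points and normals, are classical techniques (Dudley, 1974; Bronshtein and Ivanov, 1975). Algorithm 1 adapts the cutting-set method of robust optimization (Mutapcic and Boyd, 2009).

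## B Preliminaries

We use the following standard verification argument.

**Lemma B.1.** *Suppose Assumption 2.1 holds. Fix an agent $i$, a stationary joint policy $\pi$, a vector $h\in\mathbb R^{\mathcal S}$ and $g\in\mathbb R$. Let*
$$e(s)=\mathbb E_{a\sim\pi(s)}[r_i(s,a)+\sigma^a_s(h)]-g-h(s).$$

*(a) If $e=0$, then $g^\pi_{\mathcal P,i}=g$.*

*(b) If $e\ge-\epsilon$, then $g^\pi_{\mathcal P,i}\ge g-\epsilon$.*

*(c) If $e\ge0$, then $g^\pi_{\mathcal P,i}\ge g+\frac12\nu\cdot e$.*

*Proof.* For every $P\in\mathcal P$ we have $r_i^\pi+P^\pi h-h-g\mathbf 1\ge e$. Equality holds for the kernel made of minimizers, which lies in $\mathcal P$ by rectangularity. Multiplying by the stationary distribution $\mu$ of $P^\pi$ gives $g^\pi_{P,i}\ge g+\mu\cdot e$, with equality for that kernel. Finally, $\mu=\mu P^\pi\ge\nu/2$. ∎

## C Proof of Lemma 3.4

Fix a $\Lambda$-field $F$. Set $\delta=\sqrt\zeta/\Lambda\le1$ and $\kappa=\rho/300$. Set $\tau=1$ in the general-sum case and $\tau=\rho/8$ in the zero-sum case. In both cases $\tau\kappa\ge\theta/2400$.

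### C.1 The Game

The state space is $J\cup\{\oplus,\ominus\}$. Let $\nu(j)=w_j/2$ for $j\in J$, and split the remaining mass equally between $\oplus$ and $\ominus$. Agent 1 chooses $a\in\{0,1\}$ and agent 2 chooses $b\in\{0,1\}$.

The rewards are $(1,-1)$ at $\oplus$ and $(-1,1)$ at $\ominus$. At both states the uncertainty set is $\{\nu\}$. At a state $j\in J$, the rewards are $(-b,-a)$ in the general-sum case and $(0,0)$ in the zero-sum case.

Let $\mathbf e_s$ denote a unit vector. For $\alpha\in\mathbb R$ and $\beta\in\mathbb R^J_+$, define
$$v(\alpha,\beta)=\sum_{k\in J}\beta_k\Big(\mathbf e_k-\frac{\mathbf e_\oplus+\mathbf e_\ominus}2\Big)+\frac{\tau\alpha}2(\mathbf e_\ominus-\mathbf e_\oplus).$$
Let $M_j$ be the diagonal matrix with $\langle u,x\rangle_j=(M_ju)\cdot x$. The set $\mathcal P^{(a,b)}_j$ is the convex hull of the vectors $\nu+v(\alpha,\beta)$ with
$$\alpha=t_0+\kappa\big(t-\|u\|_j^2+b/2\big),\qquad \beta=\kappa\,(2M_ju+b\,\mathbf e_j),$$
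where
$$u\in[0,2]^J,\qquad 0\le t\le\delta^2\big[(2a-1)F_j(u)\big]_+ .\tag{2}$$
Here $t_0=0$ in the general-sum case, and $t_0$ ranges over $[-a,b]$ in the zero-sum case. The set is compact because $F$ is continuous.

We have $\|u\|_j^2\le8$ and $\|2M_ju\|_1\le8$. Hence $\|\beta\|_1\le9\kappa$ and
$$\|v\|_1\le2\|\beta\|_1+\tau|\alpha|\le26\kappa+\rho/8<\rho/4 .$$
The entries of $v$ sum to zero, so its negative part has mass less than $1/8$. That part is supported on $\{\oplus,\ominus\}$, where $\nu\ge1/4$. Thus Assumption 2.1 holds.

### C.2 One Probe Answers One Query

Queries at $\oplus$ and $\ominus$ do not involve $F$. For a query $V$ at $(j,a,b)$, put
$$\lambda=\tfrac\tau2\big(V(\oplus)-V(\ominus)\big),\qquad \bar V_k=\tfrac12\big(V(\oplus)+V(\ominus)\big)-V(k).$$
Then $-v(\alpha,\beta)\cdot V=\lambda\alpha+\beta\cdot\bar V$. The oracle can choose $t_0$ without knowing $F$. It must choose $(u,t)$ subject to (2) to maximize
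$$\lambda\big(t-\|u\|_j^2\big)+2\langle u,\bar V\rangle_j .$$

If $\lambda\le0$, there is a maximizer with $t=0$ that does not depend on $F$. The oracle returns it.

If $\lambda>0$, let $x'=\bar V/\lambda$. The problem is then to maximize $t-\|u-x'\|_j^2$. Let $\bar x$ be the coordinatewise projection of $x'$ onto $[0,2]^J$. For $u\in[0,2]^J$,
$$\|u-x'\|_j^2\ge\|\bar x-x'\|_j^2+\|u-\bar x\|_j^2 .$$
Comparison with the feasible pair $(\bar x,0)$ shows that every maximizer satisfies $\|u-\bar x\|_j^2\le t\le\delta^2$. In particular, $\|u-\bar x\|_w\le1/\Lambda$. A probe at $\bar x$ therefore determines all maximizers. The oracle uses the lexicographically least one.

### C.3 Equilibria Give Small Residuals

Fix a stationary, possibly correlated, policy $\pi$. Let $\bar a_j$ and $\bar b_j$ be the probabilities of $a=1$ and of $b=1$ at state $j$.

**Step 1: The biases.** For $x,y\in\mathbb R^J$, let $h_1=(-\tau x,1,-1)$ and $h_2=(-\tau y,-1,1)$, with the states ordered as $J,\oplus,\ominus$. Let $g_i=\nu\cdot h_i$. Then
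$$v\cdot h_1=-\tau(\alpha+\beta\cdot x),\qquad v\cdot h_2=-\tau(-\alpha+\beta\cdot y).$$
In both the general-sum and the zero-sum case, it follows that $r_i(j,a,b)+\sigma^{(a,b)}_j(h_i)-g_i=-\tau\Gamma_i(j,a,b)$, where
$$\Gamma_1=b+\kappa\big[b(x_j+\tfrac12)+f_j^a(x)\big],\qquad \Gamma_2=a+\kappa\big[b(y_j-\tfrac12)+\tilde f_j(y)\big],$$
$$f^a_j(x)=\|x\|_j^2+\max_{u\in[0,2]^J}\Big\{\delta^2\big[(2a-1)F_j(u)\big]_+-\|u-x\|_j^2\Big\},$$
$$\tilde f_j(y)=\max_{u\in[0,2]^J}\big\{\|u\|_j^2+2\langle u,y\rangle_j\big\}.$$

Both $f^a_j$ and $\tilde f_j$ are maxima of affine functions whose slopes have $\ell_1$-norm at most $8$. So the maps $x\mapsto(\mathbb E_{\pi(j)}\Gamma_1)_j$ and $y\mapsto(\mathbb E_{\pi(j)}\Gamma_2)_j$ are $9\kappa$-contractions in the sup norm.

On $[0,2]^J$ the bracket in $\Gamma_1$ lies in $[0,12]$. On $[-2,2]^J$ the bracket in $\Gamma_2$ lies in $[-27,27]$. The two maps therefore preserve these cubes. From now on, let $x$ and $y$ be their fixed points. They satisfy
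$$x\in[0,2]^J,\qquad|x_j-\bar b_j|<\tfrac18,\qquad|y_j-\bar a_j|<\tfrac18.\tag{3}$$
The Bellman equations also hold at $\oplus$ and $\ominus$. By Lemma B.1(a), $g_i=g^\pi_{\mathcal P,i}$.

**Step 2: Local regrets.** Let $\Delta_j=f^1_j(x)-f^0_j(x)$. Each $\Gamma_i$ is a function of $a$ plus a function of $b$, so only the marginals of $\pi$ matter. By switching to the best action at $j$, agent $i$ lowers the expectation of $\Gamma_i$ by $\kappa D_i(j)$, where
$$D_1(j)=\bar a_j[\Delta_j]_++(1-\bar a_j)[-\Delta_j]_+,$$
$$D_2(j)=\bar b_j[y_j-\tfrac12]_++(1-\bar b_j)[\tfrac12-y_j]_+ .$$
Let each agent in turn make this switch at every state. Lemma B.1(c), applied to the two deviations, gives
$$2\,\mathrm{Gap}(\pi)\ge\frac{\tau\kappa}4\sum_jw_j\big(D_1(j)+D_2(j)\big).\tag{4}$$

**Step 3: Comparison with $F$.** The maximum in the definition of $f^a_j(x)$ is at least its value at $u=x$. By (F1), it exceeds that value by at most $\max_{s\ge0}(\delta^2\Lambda s-s^2)=\delta^2\zeta/4$. Hence
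$$|\Delta_j-\delta^2F_j(x)|\le\delta^2\zeta/4 .$$

Put $\phi_j=\delta^2(|F_j(x)|-\zeta/4)\le1$. We claim that $D_1(j)+D_2(j)\ge\phi_j/32$. We may assume $\phi_j>0$.

Suppose $F_j(x)>0$. Then $\Delta_j\ge\phi_j$. Also $x_j<3/4$ by (F2), so $\bar b_j<7/8$ by (3).

- If $\bar a_j\ge1/8$, then $D_1(j)\ge\phi_j/8$.
- If $\bar a_j<1/8$, then $y_j<1/4$ by (3), and $D_2(j)\ge1/32$.

The case $F_j(x)<0$ is symmetric, which proves the claim.

If $x$ has residual at least $\zeta$, then (4) yields
$$\mathrm{Gap}(\pi)\ge\frac{\tau\kappa}{256}\cdot\frac{3\delta^2\zeta}4>\frac{\theta\zeta^2}{10^6\Lambda^2}\ge\epsilon .$$
So for every $\epsilon$-CCE, the point $x$ has residual less than $\zeta$.

**Step 4: The last probe.** Let $x^0$ be the fixed point from Step 1 computed with $F\equiv0$. It depends only on $\pi$. The maps defining $x$ and $x^0$ differ by at most $\kappa\delta^2$, so
$$\|x-x^0\|_w\le\|x-x^0\|_\infty\le\frac{\kappa\delta^2}{1-9\kappa}\le\frac1\Lambda .$$
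To solve the search problem, simulate the game algorithm as in Section C.2, and then probe $x^0$. ∎

## D Proof of Lemma 3.5

Choose two coordinates $z=(z_1,z_2)$ and $K$ further disjoint blocks $J_1,\dots,J_K$ of $\ell$ coordinates each. We write points as $X=(z,x)$, with $x\in\mathbb R^{K\ell}$. Give each of $z_1,z_2$ weight $1/(2K)$, and each block coordinate weight $1/(2K\ell)$. These weights sum to at most $5/6$.

Any remaining coordinates receive positive weights with sum at most $1/6$. Our fields vanish in those coordinates and do not depend on them, so we omit them from the notation.

### D.1 Diagrams

Call the given $Kq+1$ words *codewords*. A *vertex* is a $K$-tuple $U=(U_1,\dots,U_K)$ of codewords. The *$k$-th window* of a directed edge $U\to U'$ is
$$(U'_1,\dots,U'_{k-1},U_{k+1},\dots,U_K).$$
A *diagram* is a directed path starting at the vertex $0$, possibly together with a disjoint directed cycle, such that:

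- (D1) its vertices are distinct, and every vertex other than $0$ has only nonzero blocks;
- (D2) for each $k$, distinct edges have distinct $k$-th windows.

The last vertex of the path is the *sink*.

For each block, define the pseudometric
$$d_k(x,x')=\frac{4K}\ell\sum_{j\in J_k}\min\{1,|x_j-x'_j|\}.$$
If the $k$-th blocks of $x$ and $x'$ are distinct codewords, then $d_k(x,x')\ge4$.

### D.2 The Field of a Diagram

Let $W=Kn$. Let $\varphi$ be the polar angle of $z$. We take $\varphi\in[0,\pi]$ in the upper half-space $\{z_2\ge0\}$ and $\varphi\in[\pi,2\pi]$ in the lower half-space $\{z_2\le0\}$.

For an edge $U\to U'$, divide $[\pi,2\pi]$ into $K$ equal arcs. Define $\gamma(z)\in\mathbb R^{K\ell}$ as follows. On the $k$-th arc, block $k$ moves linearly in $\varphi$ from $U_k$ to $U'_k$, and the other blocks equal the $k$-th window. Thus $\gamma=U$ at $\varphi=\pi$ and $\gamma=U'$ at $\varphi=2\pi$.

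If $z,z'$ lie in the same half-plane and $|z|,|z'|\ge W-1$, then $|\varphi-\varphi'|\le\frac{\pi|z-z'|}{2(W-1)}$. For such points in the lower half-plane,
$$\|\gamma(z)-\gamma(z')\|_\infty\le\frac{W}{\pi}|\varphi-\varphi'|\le|z-z'|.\tag{5}$$

We attach a *displacement* $\xi$ to each vertex, to each edge, and to one extra object called the *tail*. It has one entry for $z_1$ and one for each block coordinate.

| Object | Half-space | Center | Displacement |
|---|---|---|---|
| vertex $U$ | upper | $U$ | $\xi=(\lvert z\rvert-W,\ x-U)$ |
| edge | lower | $\gamma(z)$ | $\xi=(\lvert z\rvert-W,\ x-\gamma(z))$ |
| tail | lower | $0$ | $\xi^0=(z_1-W,\ x)$ |

Let $|\xi|_*$ be the maximum of $|\xi_{z_1}|$ and the $K$ distances $d_k$ from $x$ to the center. The *piece* of an object is the subset of its half-space where $|\xi|_*\le1$. The *turn* of a vertex is the union of its piece and the piece of its outgoing edge, if it has one.

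**Lemma D.1.** *Points $X,X'$ in the pieces of two distinct objects assigned to the same half-space satisfy $\|X-X'\|_w>1/(12K^{3/2})$.*

*Proof.* By the Cauchy–Schwarz inequality, any two points satisfy
$$|z-z'|\le\sqrt{2K}\,\|X-X'\|_w,\qquad\frac1\ell\sum_{j\in J_k}|x_j-x'_j|\le\sqrt{2K}\,\|X-X'\|_w .\tag{6}$$
Suppose the lemma fails. Then both left sides are at most $1/(8K)$. So, for every $k$, the two centers are within distance $1+\frac12+1$ in $d_k$.

- For two vertices, this contradicts (D1).
- For two edges, (5) shows that their centers at the same point $z$ are within distance $3$ in every $d_k$. This contradicts (D2).
- For the tail and an edge, the point of the edge piece has $z_1>0$. Its angle is then past the first arc, since $K\ge3$. So the first block of its center is a nonzero codeword, which is again a contradiction. ∎

Let $\psi(t)=\max\{-1,\min\{1,t\}\}$. For each object, define a *bump* on its half-space. The bump is $1-|\xi|_*$ on the piece and $0$ elsewhere. For the sink, use $1-\max\{|\xi|_*,\varphi/\pi\}$ on the piece instead.

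On each half-space, let $B$ be the sum of the bumps of its objects. Let $H_j$ be the sum of these bumps, each multiplied by its own $\psi(\xi_j)$. By Lemma D.1, at most one term is nonzero at any point.

The definitions on the two half-spaces agree on $\{z_2=0\}$. Where $z_1>0$, the term of each vertex equals that of its incoming edge, or that of the tail for the vertex $0$. Where $z_1<0$, it equals the term of its outgoing edge, and the term of the sink vanishes. This accounts for all terms.

Let $\eta_1=[\psi(-z_2-W-2)]_+$ and $\eta_2=[\psi(-z_2-W-3)]_+$. Define
$$G_j=-H_j-\eta_1\psi(\xi^0_j)\quad(j\ne z_2),\qquad G_{z_2}=2B-1+2\eta_2,$$
$$F(u)=\tfrac13\,G\big(8W(u-\tfrac12\mathbf 1)\big).$$
We carry pieces and turns over to the variable $u$ by this change of scale.

**Lemma D.2.** *For a large enough absolute constant $C_0$:*

*(a) $F$ is a $\Lambda$-field;*

*(b) the ball of any probe meets at most two turns;*

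*(c) every point outside the piece of the sink has residual at least $\zeta$.*

*Proof.* (a) We have $|G_j|\le3$ for all $j$.

By (5) and (6), each bump is $O(K^{3/2})$-Lipschitz on its half-space with respect to $\|\cdot\|_w$. Its product with $\psi(\xi_j)$ is $O(K^{3/2})$-Lipschitz with respect to $\|\cdot\|_j$. For vertices and edges, it suffices to check this on $\{|z|\ge W-1\}$, because the terms vanish on $\{|z|\le W-1\}$.

Summing terms with disjoint supports at most doubles the Lipschitz constant. Gluing along a hyperplane preserves it. The terms involving $\eta_1$ and $\eta_2$ are $O(\sqrt K)$-Lipschitz. Rescaling by $8W=8Kn$ gives (F1).

For (F2), we need $G_j(X)X_j\le0$ whenever $|X_j|\ge2W$. Note that $2W\ge W+4$.

- For a block coordinate, all centers lie in $[0,n-1]$, so every $\xi_j$ has the sign of $x_j$.
- If $|z_1|\ge2W$, then $X$ lies in no piece, and $z_1-W$ has the sign of $z_1$.
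- If $z_2\ge2W$, then $G_{z_2}=-1$. If $z_2\le-2W$, then $G_{z_2}\ge1$.

(b) In the variable $X$, the ball has diameter $16W/\Lambda$. This is at most $1/(12K^{3/2})$ when $C_0\ge192$. By Lemma D.1, the ball meets at most one vertex piece and at most one edge piece.

(c) Let $X$ lie outside the piece of the sink. If $|G_{z_2}|\ge1/2$, then $\sum_jw_j|G_j|\ge1/(4K)$. Otherwise $B<3/4$, and either $\eta_2>0$ or $B>1/4$. Note that only the piece of the tail meets $\{\eta_1>0\}$.

- If $\eta_2>0$, then $\eta_1=1$. So $G_j=-(B+1)\psi(\xi^0_j)$ for $j\ne z_2$, and $|\xi^0|_*>1/4$ because $B<3/4$.
- If $B>1/4$, then $X$ lies in a piece with $|\xi|_*=1-B>1/4$. Moreover, $G_j=-(B+\eta_1)\psi(\xi_j)$ for $j\ne z_2$.

In both cases, $|G_j|\ge\frac14|\psi(\xi_j)|$ for all $j\ne z_2$, for a displacement with $|\xi|_*>1/4$. Then either $|\psi(\xi_{z_1})|>1/4$, or $|\psi(\xi_j)|$ averages more than $1/(16K)$ on some block. Therefore
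$$\sum_jw_j|G_j|\ge\frac1{2K}\cdot\frac14\cdot\frac1{16K}>3\zeta .\qquad∎$$

### D.3 Random Diagrams

Let $L=q^{K-2}$. We use vertices $U^0=0,U^1,\dots,U^L$, arranged in one of the following *shapes*.

- Shape $L$ is the path $0\to1\to\dots\to L$.
- For $1\le i\le L/2$, shape $i$ replaces the edge $i\to i+1$ by $L\to i+1$. It consists of a path with sink $i$ and a cycle on $i+1,\dots,L$.

Write $m^-$ for the predecessor of $m\ge1$ in a given shape.

Identify the nonzero codewords with pairs (letter, label) in $[q]\times[K]$, and give the zero codeword the letter $0$. Choose the letters of all blocks $U^m_k$, $m\ge1$, independently and uniformly.

The *$k$-th signature* of $m$ is the list of the $K-1$ letters of the following blocks:
$$U^m_1,\dots,U^m_k,\ U^{m^-}_{k+2},\dots,U^{m^-}_K\quad(k<K),\qquad\quad U^m_2,\dots,U^m_K\quad(k=K).$$
For each $k$, partition $\{1,\dots,L\}$ into classes with equal $k$-th signatures. We say that there is an *overflow* if some class has more than $K$ elements. If there is none, give the blocks $U^m_k$ within each class distinct labels. Choose these labels uniformly, and independently across classes and across $k$.

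The result is a diagram. For $k<K$, the labels in block $k$ make the $(k+1)$-th windows distinct. The labels in block $K$ make the tuples $(U^m_2,\dots,U^m_K)$ distinct. Hence the vertices and the first windows are distinct as well.

Fix a shape and an index $k$. The signatures of different $m$ use disjoint sets of letters, because $m\mapsto m^-$ is injective. So they are independent. Each is uniform on $[q]^{K-1}$, except that the signature of $m=1$ may contain the letter $0$, in which case it is unique. Therefore
$$\Pr(\text{overflow})\le K\binom L{K+1}q^{-K(K-1)}\le q^{-2}.\tag{7}$$
Similarly, a given $m\ge2$ shares one of its signatures with another index with probability at most $KLq^{-(K-1)}=K/q$.

### D.4 The Probe Bound

Suppose an algorithm solves the search problem with $T$ probes. Run it on the field of a random diagram of shape $L$, and count overflow as failure. By (7), we can fix its random choices so that it succeeds with probability at least $0.6$.

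Choose $i$ uniformly from $\{1,\dots,\lfloor L/2\rfloor\}$, independently of this diagram. Generate a diagram of shape $i$ from the same letters. Only the signatures of $i+1$ can differ between the two shapes.

Let $E$ be the event that shape $L$ has no overflow and that $i+1$ shares no signature in either shape. Then
$$\Pr(E^c)\le q^{-2}+2K/q<0.1 .$$
On $E$, the two shapes have the same classes. We may therefore couple the labels to be identical on $E$, without changing either marginal law.

On $E$, the two fields agree outside the union of two sets:

- the turn of $U^i$ in shape $L$;
- the turn of $U^L$ in shape $i$.

The second set contains the piece of the sink of shape $L$. By Lemma D.2(c), a successful run on shape $L$ makes a probe whose ball meets this union. All probes before the first such probe receive the same answers in both runs. Hence that probe is made in both runs.

Say that a run *sees* a turn if the ball of one of its probes meets that turn. We have shown that
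$$0.5\le\Pr(\text{the run on shape }L\text{ sees the turn of }U^i)+\Pr(\text{the run on shape }i\text{ sees the turn of }U^L).$$
Each event is understood to include the absence of overflow in its shape. By Lemma D.2(b), each run sees at most $2T$ turns of its own diagram.

The run on shape $L$ is independent of $i$. So the first probability is at most $2T/\lfloor L/2\rfloor$.

For the second probability, fix $i$. A cyclic shift of the indices $i+1,\dots,L$ preserves the joint law of the vertices in shape $i$, and leaves the field unchanged. So all $L-i\ge L/2$ turns of the cycle are seen with the same probability, which is at most $2T/(L/2)$.

Together these give $0.5\le12T/L$, that is, $T\ge L/24$. ∎

## E Proofs of Theorems 3.1 and 3.2

### E.1 Proof of Theorem 3.1

Let $d=S-4\ge3$, and set
$$\ell=\Big\lceil\frac d{\ln R}\Big\rceil,\qquad K=\Big\lfloor\frac d\ell\Big\rfloor,\qquad n=\Big\lfloor\Big(\frac R{C_1\ln^9R}\Big)^{1/2}\Big\rfloor,$$
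where $C_1=10^6\cdot400^2C_0^2$. Then $K\le\ln R$ and $K\ell+2\le S-2$.

If $\ell=1$, then $K=d\ge3$. If $\ell>1$, then $\ell<2d/\ln R$, so $K\ge\frac12\ln R-1\ge3$ when $R_0$ is large. The parameters of Lemma 3.5 satisfy
$$10^6\Lambda^2/\zeta^2=C_1K^9n^2\le R .$$

Choose a code greedily, starting from the word $0$. Each chosen word excludes at most $2^\ell n^{\lceil\ell/K\rceil-1}$ words. So the code has size at least $2^{-\ell}n^{\ell'}$, where
$$\ell'=\ell-\lceil\ell/K\rceil+1\ge\ell(1-1/K).$$
When $R_0$ is large, this size is at least $(\sqrt n/2)^\ell\ge60K^2$. We can thus take an integer $q\ge2^{-\ell}n^{\ell'}/(2K)\ge30K$ with $Kq+1$ codewords available. Since $\ell(K-2)\le d-2$,
$$q^{K-2}\ge(4K)^{-(d-2)}\,n^{\ell'(K-2)} .$$

If $\ell=1$, then $\ell'(K-2)=d-2$. If $\ell>1$, then
$$\ell'(K-2)\ge(K-3)\ell\ge d-4\ell\ge d-\frac{8d}{\ln R}.$$
Since $n\le\sqrt R$, we have $n^{-8d/\ln R}\ge e^{-4d}\ge e^{-12(d-2)}$. In both cases,
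$$q^{K-2}\ge\Big(\frac n{4e^{12}K}\Big)^{S-6}.$$

By Lemmas 3.4 and 3.5, the number of queries is at least $q^{K-2}/24-1\ge q^{K-2}/48$. Substituting the value of $n$, and using $K\le\ln R$ and $S-6\ge1$, proves the theorem. ∎

### E.2 Proof of Theorem 3.2

We use Theorem 2.2 of Chen and Teng (2007). Call $f:[n]^d\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ a *discrete Brouwer function* if:

- $m+f(m)\in[n]^d$ for all $m$;
- $\|f(m)-f(m')\|_\infty\le1$ whenever $\|m-m'\|_\infty\le1$.

Their theorem states that, for an absolute constant $C$ and all sufficiently large $n$, finding a zero of such a function takes at least $(n/C^d)^{d-1}$ expected randomized evaluations in the worst case.

Let $d=S-2$ and $w_j=1/d$. Let $\bar f$ be the multilinear interpolation of $f$ on $[1,n]^d$. Define $F(u)=\bar f(m)$, where $m_j$ is $1+2(n-1)(u_j-\frac14)$ clipped to $[1,n]$.

The first condition on $f$ gives (F2). The second gives (F1) with $\Lambda=2dn$. It also prevents opposite vectors at two corners of a grid cell. So the residual equals $\zeta=1/d$ on every cell that has no zero corner.

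The ball of a probe has sup-norm radius less than one grid unit. It is therefore determined by at most $4^d$ values of $f$, and a successful probe exposes a zero of $f$. By repeating a search algorithm until this happens, we see that the search problem needs $\Omega(n^{d-1})$ probes.

Lemma 3.4 applies with $n=\lfloor\sqrt R/(2000d^2)\rfloor$, and gives $\Omega(R^{(S-3)/2})$ queries. ∎

## F Proof of Theorem 4.1

Every game solved in step 2 of Algorithm 1 satisfies Assumption 2.1.

**Step 1: Correctness.** By Lemma B.1(a), the robust gain of $\pi$ for agent $i$ in the current game is $\hat g_i=\frac12\nu\cdot h_i$. At termination, Lemma B.1(b) gives $g^\pi_{\mathcal P,i}\ge\hat g_i-\epsilon$.

A deviation earns at most $\hat g_i$ in the current game. Enlarging the uncertainty set can only lower its robust gain. So $\pi$ is an $\epsilon$-NE of the true game.

**Step 2: Location of the biases.** We claim that there are vectors $h_i^*$, the same in all rounds, such that
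$$\|h_i-h_i^*\|_\infty\le\omega,\qquad\omega=\begin{cases}2&\text{for general-sum games,}\\28\rho&\text{for zero-sum games.}\end{cases}\tag{8}$$
In the general-sum case, take $h_i^*=0$.

In the zero-sum case, let $Q_i(s,a)$ be the expression in brackets in (1), and let $\tilde p_{s,a}=p^0_{s,a}-\nu/2$. Then $|Q_i-r_i-\tilde p\cdot h_i|\le2\rho$. Adding the two equations (1) gives
$$\|h_1+h_2\|_\infty\le\tfrac12\|h_1+h_2\|_\infty+4\rho,$$
so $\|h_1+h_2\|_\infty\le8\rho$. For $Q^0=r_1+\tilde p\cdot h_1$, it follows that $|Q_1-Q^0|\le2\rho$ and $|Q_2+Q^0|\le6\rho$.

Since $\pi$ is an NE and $\nu$ has full support, Lemma B.1(c) implies that $h_i(s)=\max_{a_i}\mathbb E_{\pi_{-i}(s)}Q_i(s,a)$.

Let $(\mathcal Th)(s)$ be the value of the matrix game $r_1(s,a)+\tilde p_{s,a}\cdot h$. Using $\pi_2(s)$ and $\pi_1(s)$ as strategies in this matrix game gives
$$(\mathcal Th_1)(s)\le h_1(s)+2\rho,\qquad(\mathcal Th_1)(s)\ge-h_2(s)-6\rho\ge h_1(s)-14\rho .$$
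The operator $\mathcal T$ is a $1/2$-contraction and does not change between rounds. So $h_1$ is within $28\rho$ of its fixed point. The argument for $h_2$ is symmetric. This proves (8), and in both cases $\rho\omega\le28\theta$.

**Step 3: Separation.** Fix $(i,s,a)$. Let $p^1,\dots,p^M$ be points marked for this triple, in chronological order. Let $h^1,\dots,h^M$ be the corresponding queries. For $k<m$, the marking rule and the optimality of $p^k$ give
$$(p^k-p^m)\cdot h^m>\epsilon,\qquad(p^m-p^k)\cdot h^k\ge0.\tag{9}$$
Their sum gives $\epsilon<(p^k-p^m)\cdot(h^m-h^k)\le2\rho\omega$. So $M\le1$ if $\epsilon\ge2\rho\omega$.

Now suppose $\epsilon<2\rho\omega$, and put $\chi=\sqrt{\epsilon/(\rho\omega)}<\sqrt2$. Define
$$Z^m=\Big\{\frac{p^m-p^0_{s,a}}\rho-\frac{th^m+t'\mathbf 1-h_i^*}{\omega S}\ :\ t\ge1,\ t'\in\mathbb R\Big\}.$$
A constant query never produces a marked point, so $Z^m$ is a half-plane.

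The difference between a point of $Z^m$ and a point of $Z^k$ has the form $y+y'$, where $y=(p^m-p^k)/\rho$. By (9), $y\cdot y'>\chi^2/S$. Since $\|y+y'\|_2^2\ge4\,y\cdot y'$, points of different half-planes are more than $2\chi/\sqrt S$ apart.

**Step 4: Packing.** By (8), the point of $Z^m$ with $t=1$ and $t'=0$ has $\ell_1$-norm at most $2$. Take the half-disc in $Z^m$ of Euclidean radius $1/\sqrt S$ centered at this point. Thicken it by a centered cube of side $2\chi/S$ in the $S-2$ orthogonal directions.

By Step 3, the resulting $M$ sets are disjoint. Each has volume at least $S^{-1}(2\chi/S)^{S-2}$. All of them lie in the $\ell_1$-ball of radius $3+\chi<5$, whose volume is at most $10^S/S!\le(10e/S)^S$. Hence
$$M\le(10e)^2\Big(\frac{5e}\chi\Big)^{S-2}\le(10e)^2\big(700e^2R\big)^{S/2-1}.$$

Thus, in all cases, each triple marks at most $M^*=(10e)^2\max\{1,700e^2R\}^{S/2-1}$ points. Every round except the last marks a point, so there are at most $1+NSA\,M^*$ rounds. Each round makes $NSA$ queries, and the initialization makes $SA$. The total is at most $3(NSA)^2M^*$. ∎
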